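# Consistent or parsimonious priors: one exact remainder instead of a compactness argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors for a growing sequence of models can be judged by whether the signal variance converges, or by whether successive signal distributions have summable Kullback–Leibler divergences. Riha et al. (2026) show that, for Gaussian signals, neither property implies the other, and they describe when both hold. We derive this result from a single identity, the Lagrange form of the Taylor remainder of the logarithm. Each part then follows by bounding one intermediate variance. The identity also removes the assumption that variances stay away from zero. As a second simplification, we obtain their heavy-shrinkage rates for treatment effects by completing a square, without random matrix theory.

*Keywords:* prior specification, predictively consistent priors, predictive parsimony, R2D2 priors

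## 1 Introduction

Adding components to a Bayesian model can change what its prior says about the data, even when the prior on each component stays the same. This is one reason to assess priors through their predictions (Gelman et al., 2017) and through their distance from a simpler model (Simpson et al., 2017). Riha et al. (2026) turn these ideas into two properties of a prior sequence, *second-order predictive consistency* and *predictive parsimony*.

Their paper labels no statement a theorem. We take its main result to be Lemma 3.2.3, which relates the two properties, and give it a simpler proof. In particular, we

- Prove all three parts of that result from one identity (Theorem 3.2.1 and Appendix A).
- Characterise parsimony for every positive variance sequence (Corollary 3.2.2).
- Shorten the other substantial argument behind their main text, on treatment effects in randomised trials (Section 4 and Appendix B).

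The original version of their lemma lists a positive lower bound on the variances among the *necessary* conditions for having both properties. That claim is false (Section 3.3), and a later revision makes the bound a hypothesis. We prove the revised statement in full, and the corollary covers the case it leaves out. Our comments on their proofs and tables refer to the original version.

### 1.1 Takeaways for modellers

**(1) Parsimony concerns relative changes.** A Gaussian signal family is parsimonious exactly when the relative increments of its variance are square-summable. The variance itself may converge, vanish or diverge.

**(2) The prior $R^2$ limits the cost of covariate adjustment.** Given the scale parameters of an R2D2 prior, adjustment removes on average at most a fraction $R^2$ of the data precision for a randomised treatment.

### 1.2 Related work

**Divergences and squared increments.** The only earlier proof of the main result that we know is in Appendix B of Riha et al. (2026). It rests on a supporting proposition, which extends $[r-\log(1+r)]/r^2$ continuously to zero, confines the relative increments to a compact set, and applies the extreme value theorem. That proposition needs variances bounded on both sides, so unbounded variances are handled by a separate asymptotic expansion. We replace both arguments by one equation. The alternating example and the telescoping step below are adapted from their proof.

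The ingredients are classical. The Gaussian divergence is, up to a factor, the Bregman divergence of $-\log$, and hence a Taylor remainder (Bregman, 1967; Banerjee et al., 2005). Comparing $r-\log(1+r)$ with $r^2$ goes back to Cauchy's (1821) treatment of infinite products. A criterion of the same form as Corollary 3.2.2 is familiar from applying Kakutani's (1948) theorem to Gaussian product measures. Our contribution is the shorter route to the result.

**Shrinkage and treatment effects.** Hahn et al. (2018) study the bias that regularisation causes under confounding. Riha et al. (2026) consider randomised treatments under the R2D2 prior of Zhang et al. (2022). Their heavy-shrinkage argument combines Weyl's inequality, the size of the largest Dirichlet weight and a norm bound for sub-Gaussian matrices. We use instead the convexity of matrix inversion (Groves and Rothenberg, 1969), and prove the case we need. Martinelli et al. (2026) apply the scalar Jensen inequality to R2D2 shrinkage factors in a related way.

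### 1.3 Structure of this paper

Section 2 fixes the definitions, and Section 3 presents the main result with examples. Section 4 treats randomised trials and is independent of Section 3. Section 5 discusses limitations. The two main proofs are in Appendices A and B.

## 2 Methods

### 2.1 Key concepts

**Signal distributions.** Consider nested models indexed by $d=1,2,\dots$. The prior of model $d$ and a reference distribution for its predictors induce a law $q_d$ for the scalar systematic component $\eta_d$. We write

$$
V_d=\operatorname{Var}_{q_d}(\eta_d),\qquad \delta_d=V_{d+1}-V_d,\qquad D_d=D_{\mathrm{KL}}(q_{d+1}\,\|\,q_d).
$$

The next two definitions are due to Riha et al. (2026).

**Definition 2.1.1** (Second-order predictive consistency). A prior sequence belongs to the class $\mathrm S$ if $V_d$ is bounded and converges to some $L\in[0,\infty)$.

**Definition 2.1.2** (Predictive parsimony). A prior sequence with $q_{d+1}\ll q_d$ for every $d$ belongs to the class $\mathrm F$ if $\sum_d D_d<\infty$.

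**Gaussian signals.** Suppose $q_d=\operatorname{normal}(0,V_d)$ with variance $V_d>0$. Absolute continuity is then automatic. Averaging the log density ratio under $q_{d+1}$ gives

$$
D_d=\frac12\left[\frac{\delta_d}{V_d}-\log\frac{V_{d+1}}{V_d}\right]. \tag{1}
$$

### 2.2 Illustrative example: Part 1

Every positive sequence $V_d$ arises from a regression prior with an exactly Gaussian signal. Let the predictors $x_j$ be independent random signs, and give model $d$ independent coefficients $\theta_j\sim\operatorname{normal}(0,V_d/d)$. Then $\eta_d=\sum_{j\le d}x_j\theta_j$ has law $\operatorname{normal}(0,V_d)$. We can therefore specify examples by their variances alone. A fixed coefficient variance $\bar\tau^2>0$ corresponds to $V_d=d\bar\tau^2$.

## 3 Properties of prior sequences

### 3.1 Intuition

The bracket in (1) is the gap at $V_{d+1}$ between the logarithm and its tangent at $V_d$. Taylor's theorem evaluates this gap exactly:

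$$
\boxed{\,D_d=\left(\frac{\delta_d}{2\xi_d}\right)^2\quad\text{for some }\xi_d\text{ between }V_d\text{ and }V_{d+1}.\,} \tag{2}
$$

No increment needs to be small, and no error term remains. An upper bound on the variances bounds $D_d$ from below, and a lower bound on the variances bounds $D_d$ from above.

### 3.2 Formalisation

**Theorem 3.2.1** (Consistency and parsimony; Riha et al., 2026, Lemma 3.2.3). *For Gaussian signals with positive variances, the following hold.*

*(i) $\mathrm S\not\subseteq\mathrm F$. No bounded sequence with $|\delta_d|=\Omega(d^{-1/2})$ lies in $\mathrm F$, and $\mathrm S$ contains such sequences.*

*(ii) $\mathrm F\not\subseteq\mathrm S$. The sequence $V_d=d\bar\tau^2$ lies in $\mathrm F\setminus\mathrm S$.*

*(iii) When $\inf_dV_d>0$, membership of $\mathrm S\cap\mathrm F$ is equivalent to $V_d$ being bounded and convergent with $\sum_d\delta_d^2<\infty$. Every monotone sequence with a limit $L\in(0,\infty)$ lies in $\mathrm S\cap\mathrm F$.*

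Appendix A proves (2) and the theorem. The same identity gives a criterion that needs no bounds on the variances.

**Corollary 3.2.2** (Characterisation of parsimony). *A Gaussian signal family with positive variances lies in $\mathrm F$ if and only if*

$$
\sum_d(\delta_d/V_d)^2<\infty. \tag{3}
$$

*It therefore lies in $\mathrm S\cap\mathrm F$ if and only if $V_d$ has a finite limit and (3) holds.*

**Proof.** By (2), we must compare $\sum_d(\delta_d/\xi_d)^2$ with (3). If either series converges, its terms tend to zero. Since $|\xi_d-V_d|\le|\delta_d|$, this forces $\xi_d/V_d\to1$, so the other series converges too. $\square$

### 3.3 Illustrative example: Part 2

**Vanishing variance.** For $V_d=1/d$, the relative increment is $-1/(d+1)$. This sequence lies in $\mathrm S\cap\mathrm F$ although $\inf_dV_d=0$, so a positive lower bound is not necessary for membership.

For $V_d=2^{-d}$, the relative increment is $-1/2$. This sequence is monotone and has square-summable increments, but it is not in $\mathrm F$. Thus the lower bound cannot simply be deleted from part (iii).

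**Oscillating variance.** For $g>0$, the sequence $V_d=2+(-1)^dd^{-g}$ stays in $[1,3]$, tends to $2$, and satisfies $d^{-g}\le|\delta_d|\le2d^{-g}$. By part (iii), it is parsimonious exactly when $g>1/2$. This recovers the sharp exponent in the supporting proposition of Riha et al. (2026).

## 4 Randomised treatment effect studies

We now turn to the posterior behaviour tabulated in Section 5.4 of Riha et al. (2026).

**Setup.** Let $y\sim\operatorname{normal}(\alpha z+X\beta,\sigma^2I_n)$, where the entries of $z$ are independent $\operatorname{Bernoulli}(1/2)$ variables. The matrix $X$ has columns $X_1,\dots,X_p$, with $1\le p\le n$. We assume that $X$ is independent of $z$, that $X\neq0$ almost surely, and that $\mathbb E[X_jX_j^T]=I_n$. No tail condition is needed.

**Prior choices.** Given the hyperparameters, $\alpha\sim\operatorname{normal}(0,\tau_\alpha^2)$ and $\beta\sim\operatorname{normal}(0,\Sigma)$ are independent. There are three specifications.

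1. *Normal:* $\Sigma=I_p$, with $\tau_\alpha^2$ fixed.
2. *Split:* $\Sigma=\tau^2\operatorname{diag}(\phi_1,\dots,\phi_p)$, with $(\phi_1,\dots,\phi_p)\sim\operatorname{Dirichlet}(a,\dots,a)$ and $\tau_\alpha^2$ fixed.
3. *Joint:* $\Sigma$ has the same form and $\tau_\alpha^2=\tau^2\phi_0$, with $(\phi_0,\dots,\phi_p)\sim\operatorname{Dirichlet}(a,\dots,a)$.

Following Riha et al. (2026), we condition the posterior on all hyperparameters. Probability statements treat $\sigma^2$ and $\tau^2$ as given and draw $\phi$ from its prior, independently of $(X,z)$.

**Analytical predictions.** Integrating out $\beta$ gives $y\mid\alpha\sim\operatorname{normal}(\alpha z,K)$ with $K=\sigma^2I_n+X\Sigma X^T$. The data precision, posterior variance and shrinkage factor of $\alpha$ are therefore

$$
d_z=z^TK^{-1}z,\qquad v=(d_z+\tau_\alpha^{-2})^{-1},\qquad s=d_zv.
$$

These match their quantities, because the Woodbury identity gives $\sigma^2K^{-1}=I_n-X(X^TX+\sigma^2\Sigma^{-1})^{-1}X^T$. Rearranging,

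$$
\frac{s}{1-s}=\tau_\alpha^2d_z,\qquad v=\tau_\alpha^2(1-s). \tag{4}
$$

Put $\bar d_z=\mathbb E[d_z\mid X,\Sigma]$ and $R^2=\tau^2/(\tau^2+\sigma^2)$. *Heavy shrinkage* refers to a sequence of values $(n,p,\tau^2)$, with $a$ and $\sigma^2$ fixed, along which

$$
h:=\frac{n}{p+1}\,\frac{R^2}{1-R^2}\longrightarrow0.
$$

The sample size may be fixed or growing. We write $U=\Theta_P(b)$ when $U/b$ and $b/U$ are both bounded in probability. Statements about $s$ and $v$ are conditional on $z\ne0$, that is, on at least one unit being treated.

**Proposition 4.1** (Posterior of the treatment coefficient).

*(a) For all three priors, $0<\bar d_z<n/(2\sigma^2)$, $0<s<1$ and $0<v<\tau_\alpha^2$.*

*(b) For the joint prior, $\tau_\alpha^{-2}=\Theta_P(p/\tau^2)$. With $n$ and $\tau^2$ fixed, $s$ decreases stochastically as columns are added.*

*(c) For the split and joint priors, $\mathbb E[\bar d_z\mid\phi]\ge(1-R^2)\,n/(2\sigma^2)$.*

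*(d) Under heavy shrinkage, both of these priors satisfy $\bar d_z=(1+o_P(1))\,n/(2\sigma^2)$, with the following orders.*

| Prior | $s$ | $v$ |
|---|---|---|
| Split | $1-O_P(\sigma^2/n)$ | $\Theta_P(\sigma^2/n)$ |
| Joint | $\Theta_P\big(nR^2/[(1-R^2)p]\big)$ | $\Theta_P(\tau^2/p)$ |

Appendix B contains the proof. The earlier argument for (d) requires $h\log p\to0$, because it controls every eigenvalue of a random matrix. We control only one quadratic form, for which $h\to0$ suffices.

**Takeaways.** The proposition recovers their table except for one entry, which marks $v$ as decreasing in $p$ under the joint prior. Under heavy shrinkage this holds to leading order, since $v=(1+o_P(1))\tau^2\phi_0$.

As a general stochastic ordering, it fails. Take independent standard normal entries for $X$ and $p+1<n$, and let $P_X$ project onto the column space. As $\tau^2\to\infty$, $v$ tends to $\sigma^2/\|(I_n-P_X)z\|^2$, which almost surely increases strictly when a column is added. Stochastic orderings survive limits in distribution, so $v$ is not stochastically decreasing for large $\tau^2$.

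## 5 Discussion

The original proof of Theorem 3.2.1 is already elementary. Keeping the Taylor remainder exact removes its supporting proposition, auxiliary function, compactness step and separate expansion. It also gives explicit constants and extends the characterisation to vanishing variances.

Two limitations remain. First, the theorem concerns Gaussian signals, as the original does, whereas global-local priors generally induce scale mixtures. Second, Section 4 conditions on the hyperparameters and covers only the table in the main text of Riha et al. (2026). We do not revisit their appendix results on proportional asymptotics or frequentist coverage.

## Appendix A: Relating consistency and parsimony

**Proof of (2) and Theorem 3.2.1.** Taylor's theorem with Lagrange remainder gives a point $\xi_d$ between $V_d$ and $V_{d+1}$ such that

$$
\log V_{d+1}=\log V_d+\frac{\delta_d}{V_d}-\frac{\delta_d^2}{2\xi_d^2}.
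$$

Substituting into (1) yields $D_d=\delta_d^2/(4\xi_d^2)$, which is (2).

*Part (i).* If $V_d\le C$ and $|\delta_d|\ge c\,d^{-1/2}$ for some $c>0$ and all large $d$, then eventually $D_d\ge c^2/(4C^2d)$, which is not summable. The convergent sequence $V_d=2+(-1)^dd^{-1/2}$ is an example, with $C=3$ and $c=1$.

*Part (ii).* Here $\delta_d=\bar\tau^2$ and $\xi_d\ge d\bar\tau^2$. Hence $D_d\le1/(4d^2)$ is summable, while $V_d$ is unbounded.

*Part (iii).* Boundedness and convergence define $\mathrm S$. If $0<m\le V_d\le C$ for all $d$, then

$$
\frac{\delta_d^2}{4C^2}\le D_d\le\frac{\delta_d^2}{4m^2},
$$

so $\sum_dD_d$ and $\sum_d\delta_d^2$ converge together. A monotone sequence with limit $L>0$ stays between $V_1$ and $L$, and satisfies $\sum_d\delta_d^2\le(\sum_d|\delta_d|)^2=(L-V_1)^2$. $\square$

## Appendix B: Proof for the treatment effect model

**Proof of Proposition 4.1.**

*Part (a).* We have $0\prec K^{-1}\preceq\sigma^{-2}I_n$, so $0<d_z\le\|z\|^2/\sigma^2$ whenever $z\neq0$. Since $X\ne0$, the positive semidefinite matrix $\sigma^{-2}I_n-K^{-1}$ is nonzero and has a positive diagonal entry. The upper bound is therefore strict at some standard basis vector, a value that $z$ takes with positive probability. Averaging with $\mathbb E\|z\|^2=n/2$ gives the bounds on $\bar d_z$. Equation (4) gives the others.

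*Part (b).* Use the standard representation $\phi_j=g_j/G_p$, where $g_0,g_1,\dots$ are independent $\operatorname{Gamma}(a,1)$ variables and $G_p=g_0+\dots+g_p$. The ratio $G_p/p$ is positive and tends to $a$ almost surely. Hence $\tau_\alpha^{-2}=G_p/(\tau^2g_0)=\Theta_P(p/\tau^2)$. By (4),

$$
\frac{s}{1-s}=g_0\,z^T\Big(\frac{\sigma^2}{\tau^2}G_pI_n+\sum_{j=1}^pg_jX_jX_j^T\Big)^{-1}z.
$$

The matrix in parentheses increases with $p$ in the positive definite order, so its inverse decreases. Thus $s$ decreases along every realisation of this coupling.

*Part (c).* Put $c=(\sigma^2+\tau^2)^{-1}$. Expanding $(z-cKz)^TK^{-1}(z-cKz)\ge0$ gives

$$
d_z\ge2c\|z\|^2-c^2z^TKz.
$$

Both priors have $\operatorname{tr}\Sigma\le\tau^2$, so $\mathbb E[K\mid z,\phi]=(\sigma^2+\operatorname{tr}\Sigma)I_n\preceq c^{-1}I_n$. Consequently,

$$
\mathbb E[d_z\mid z,\phi]\ge c\|z\|^2=(1-R^2)\frac{\|z\|^2}{\sigma^2}. \tag{5}
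$$

Averaging over $z$ proves (c).

*Part (d).* Since $p\le n$, we have $R^2\le h(p+1)/n\le2h\to0$. Consider the relative losses

$$
1-\frac{2\sigma^2\bar d_z}{n}\qquad\text{and}\qquad1-\frac{\sigma^2d_z}{\|z\|^2}\quad(z\ne0).
$$

Both are nonnegative by the proof of (a), and both have mean at most $R^2$ by (c) and (5). By Markov's inequality, they tend to zero in probability. The first limit is the claim about $\bar d_z$.

Given $z\neq0$, we have $1\le\|z\|^2\le n$. Together with the law of large numbers, this gives $\|z\|^2=\Theta_P(n)$, so the second limit yields $d_z=\Theta_P(n/\sigma^2)$.

For the split prior, $\tau_\alpha^2$ is fixed. Hence $v=\Theta_P(\sigma^2/n)$ and $1-s=v/\tau_\alpha^2=O_P(\sigma^2/n)$.

For the joint prior, (b) and (4) give

$$
\frac{s}{1-s}=\Theta_P\Big(\frac{n\tau^2}{p\sigma^2}\Big)=\Theta_P\Big(\frac{nR^2}{(1-R^2)p}\Big).
$$

This order is at most $2h$ and so tends to zero. Therefore $s$ has the same order, and $v=\tau_\alpha^2(1-s)=\Theta_P(\tau^2/p)$. $\square$
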